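\documentclass[a4paper]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dis}{\mathrm{dis}}

\title{Limits of robust nonlinear ICA for many autoregressive sources\\
in the presence of oblivious outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear independent component analysis (ICA) recovers latent sources from
their temporal structure. We ask what remains identifiable when a fraction
$\epsilon$ of the observations is replaced by \emph{oblivious} outliers,
whose times and values form an arbitrary stationary process independent of
the sources. We first extend to time series Huber's criterion for two laws to
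be indistinguishable under contamination. We prove a necessary condition for
processes with reliably detectable dependence, and a sufficient condition for
mixing Markov chains. The two agree to leading order in $\epsilon$ when the
dependence vanishes abruptly at some lag. We then consider an arbitrary
invertible mixing of $d$ independent non-Gaussian Markov sources with a common
autoregressive coefficient $\rho$, under moment and spectral conditions which
Laplace autoregressions satisfy. As $d\to\infty$, the largest fraction of
samples on which two indistinguishable models disagree about the sources is
asymptotically $(\epsilon^2+O(\epsilon^3))\log(1/\rho)/(2\log d)$ for small
$\epsilon$, and it tends to zero for every $\epsilon<1/2$. If only the law of
consecutive pairs is used, as in permutation contrastive learning with any
loss, this fraction stays above $\epsilon/3-o(1)$. Finally, we show that the
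minimax bias for the mean of a Gaussian autoregression with independent
coordinates is of order $\epsilon^{3/2}/\sqrt{\log d}$ for small $\epsilon$ as
$d\to\infty$. All results concern the limit of infinite data.
\end{abstract}

\section{Introduction}
Nonlinear ICA models data as an unknown invertible function of independent
sources. Independence alone does not determine the sources
\citep{hyvarinen1999}, but temporal structure can
\citep{sprekeler2014,hyvarinen2016,hyvarinen2017,hyvarinen2019}. For example,
permutation contrastive learning (PCL) finds temporally dependent sources by
training a classifier to tell consecutive observations from randomly paired
ones.

\citet{sasaki2019} showed that outliers distort such methods, and replaced the
logistic loss by the $\gamma$-cross entropy of \citet{fujisawa2008}. Their aim
was a small bias even under heavy contamination. Their guarantee in that
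regime rests on the outliers being separated from the clean data. This leaves
open how well \emph{any} method can do when the outliers resemble the data.
For independent samples, the answer is discouraging. A mixing function can be
altered on a set of probability $\epsilon$, and contamination at ratio
$\epsilon$ hides the change completely.

This paper shows that the answer is different for strongly dependent data. We
let the outliers have arbitrary values, arbitrary times and arbitrary
dependence on each other. We only require them to be stationary and
independent of the sources. We first study when such outliers can make two
processes indistinguishable. Suppose that the PCL classification problem can
be solved almost perfectly up to a lag $\tau$. Then indistinguishable
processes must have nearly the same law on whole clips of about
$\tau/\epsilon$ observations when $\epsilon$ is small
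(Theorem~\ref{th:nec}). Conversely, two Markov chains which mix in time $\tau$
and are that close can be made exactly indistinguishable
(Theorem~\ref{th:suf}). For Markov chains with maximal correlation bounded
away from one, the clean conditional density is therefore determined up to a
squared Hellinger error $O(\epsilon^2/\tau)$ (Theorem~\ref{th:hel}).

Next, we determine the limit for the sources themselves
(Theorem~\ref{th:ica}). We take $d$ independent non-Gaussian Markov sources
with a common autoregressive coefficient, subject to moment and spectral
conditions. Their laws are otherwise unknown, and the invertible mixing is
unrestricted. As $d\to\infty$, the fraction of samples whose sources remain
ambiguous is of exact order $1/\log d$ for every $\epsilon\in(0,1/2)$. For
small $\epsilon$ it is quadratic in $\epsilon$, and we find the leading
constant. Thus, with many sources, heavy contamination can be tolerated
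without any separation. No method based on pairs achieves this, whatever its
loss (Proposition~\ref{pr:win}). Finally, we apply the same theory to robust
mean estimation.

\section{Background}
The clean data are
\begin{align}
 \bm y(t)=\bm f(\bm s(t))\in\R^d,\qquad t\in\mathbb Z, \label{ica}
\end{align}
where $s_1,\dots,s_d$ are independent stationary processes and $\bm f$ is a
Borel bijection of $\R^d$ with inverse $\bm g$. PCL contrasts the joint law of
$(\bm y(t-1),\bm y(t))$ with the product of its marginals. Its robust version,
RPCL \citep{sasaki2019}, aims at the clean conditional density of $\bm y(t)$
given $\bm y(t-1)$, up to factors which depend on one argument only.
\citet{sasaki2022} develop this approach for density ratio estimation. Other
departures from~\eqref{ica} have also been studied: \citet{halva2021} allow
additive i.i.d.\ noise of unknown law, and \citet{buchholz2024} allow the
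mixing to deviate from a local isometry.

For independent samples, the effect of contamination is classical. Two laws
$\mu,\mu'$ can be contaminated at ratio $\epsilon$ into the same law if and
only if their total variation distance satisfies
\begin{align}
 \TV(\mu,\mu')\le\frac{\epsilon}{1-\epsilon} \label{huber}
\end{align}
\citep{huber1964,chen2018}. For time series, \citet{kunsch1984} and
\citet{martin1986} introduced influence functions, and \citet{martin1991}
studied the bias of robust autoregression estimators. \citet{lecestre2023}
bounds the squared Hellinger risk for the marginal law of a Markov process,
with a contamination term linear in $\epsilon$. We know of no earlier analogue
of~\eqref{huber} for time series with unrestricted oblivious outliers.

The closest idea is learning from untrusted batches \citep{qiao2018}, where
batches of size $\ell$ reduce the bias from $\epsilon$ to
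$\epsilon/\sqrt\ell$. There the batches are given, and the arbitrary outliers
are confined to a fraction $\epsilon$ of them. Here no batches are given, and
every long stretch of data may contain outliers.

\section{Influence of outliers on temporally dependent data}

\subsection{Contaminated process model}
We use the replacement model of \citet{martin1986}. The observations are
\begin{align}
 \bm x(t)=(1-z(t))\,\bm y(t)+z(t)\,\bm w(t),\qquad z(t)\in\{0,1\}.
 \label{model}
\end{align}
The \emph{outlier process} $(z,\bm w)$ is any stationary process independent
of $\bm y$. Its \emph{contamination ratio} is $\Pr(z(0)=1)$. The randomly
replaced sources in the RPCL experiment of \citet{sasaki2019} are a special
case.

Two laws $P,P'$ of stationary clean processes are \emph{confusable with ratios
$\epsilon_1,\epsilon_2$} if outlier processes with these ratios turn them into
the same law of the whole process $\bm x$. They are
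\emph{$\epsilon$-confusable} if this is possible with
$\epsilon_1,\epsilon_2\le\epsilon$. Any two laws are $1/2$-confusable: draw
$z$ by fair coin tosses and let each process serve as the outliers of the
other.

We write $\|\cdot\|$ for the total mass of the variation of a measure, and
$\wedge$ for the minimum of two measures. For a finite nonempty
$S\subset\mathbb Z$, let $P_S$ be the law of $(\bm y(t))_{t\in S}$. Let
$\mu=P_{\{0\}}$ and $\mu'=P'_{\{0\}}$. Temporal dependence is measured by
\begin{align*}
 \beta_k(P):=\max_{1\le j\le k}\|P_{\{0,j\}}\wedge(\mu\otimes\mu)\|,\qquad
 \chi_k(P):=\left\|\frac{\mathrm dP_{\{0,k+1\}}}{\mathrm d(\mu\otimes\mu)}-1
 \right\|_{L^2(\mu\otimes\mu)},
\end{align*}
with $\chi_k(P)=\infty$ if the density does not exist. Let $\beta_k$ and
$\chi_k$ be the larger of the values for $P$ and $P'$. Note that $\beta_k(P)$
is twice the largest Bayes error of the PCL problem at lags up to $k$. Neither
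quantity depends on the mixing function. Finally, put
\begin{align*}
 \omega(S):=\max_{0\le a\le2}\|aP_S\wedge(2-a)P'_S\|,\qquad
 c_k(S):=\frac{\max S-\min S+1+k}{|S|}-1.
\end{align*}
The overlap $\omega(S)$ lies between $1-\TV(P_S,P'_S)$ and the Hellinger
affinity of $P_S$ and $P'_S$. The cost $c_k(S)$ counts the outliers, per
element of $S$, needed to fill the holes of $S$ and the next $k$ times.

\subsection{A necessary condition for confusion}
\begin{theorem}\label{th:nec}
Let $P$ and $P'$ be stationary and confusable with ratios satisfying
$(\epsilon_1+\epsilon_2)/2\le\epsilon<1/2$. Then, for every $k\ge1$,
\begin{align}
 \sup_S\,\omega(S)\,(1-c_k(S))_+\ge\frac{1-2\epsilon-\zeta_k}{1-\epsilon},
 \qquad \zeta_k:=25k\beta_k^{1/6}. \label{nec}
\end{align}
\end{theorem}
Appendix~\ref{app:nec} contains the proof. The idea is that an oblivious
outlier cannot be made to fit the clean observations around it. Hence, if two
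explanations of the data agree that a time is clean, they also agree on the
status of the $k$ times on either side. They must therefore share whole clips,
and every shared clip costs $k$ outliers to end.

\subsection{A sufficient condition for confusion}
\begin{theorem}\label{th:suf}
Let $P$ and $P'$ be stationary Markov chains. Fix $k\ge0$, a finite nonempty
set $S$ and $a\in[0,2]$, and put $\omega_a:=\|aP_S\wedge(2-a)P'_S\|$. Then $P$
and $P'$ are confusable with ratios satisfying
\begin{align}
 1-\epsilon_1\ge aV,\qquad 1-\epsilon_2\ge(2-a)V,\qquad
 V:=\frac{1-240\chi_k}{(2-\omega_a)(1+c_k(S))}. \label{suf}
\end{align}
\end{theorem}
The proof, in Appendix~\ref{app:suf}, cuts both chains into clips of shape $S$
and applies Huber's construction to the clips. The difficulty is that the
clips remain slightly dependent, which infinite data would reveal. We match
this dependence exactly, by inserting correlated groups of outliers drawn from
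the difference between the cumulant measures of the two chains.

To compare the theorems, write $\Delta=1-\omega(S)$ and $c=c_k(S)$, and ignore
$\zeta_k$ and $\chi_k$. Confusion at average ratio $\epsilon$ then has the
conditions
\begin{align*}
 \text{necessary:}\ \inf_{S:\,c<1}(\Delta+c-\Delta c)\le\frac{\epsilon}{1-\epsilon},
 \qquad
 \text{sufficient:}\ \inf_S(\Delta+c+\Delta c)<\frac{\epsilon}{1-\epsilon}.
\end{align*}
These differ only in a second-order term, and they take the place
of~\eqref{huber}. They can be used at nearly the same $k$ when the dependence
passes abruptly from detectable to negligible. This happens for products of
many similar chains, where it is known as the cutoff phenomenon
\citep{barrera2006}.

\section{Robustness of nonlinear ICA}

\subsection{Recovery of the conditional density}
We begin with the quantity at which RPCL aims. Let $p(\bm y|\bm u)$ and
$p'(\bm y|\bm u)$ be the transition densities of two Markov chains with
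respect to a common dominating kernel, and put
$h(\bm u):=1-\int\sqrt{p(\cdot|\bm u)p'(\cdot|\bm u)}$.

\begin{theorem}\label{th:hel}
Let $P$ and $P'$ be $\epsilon$-confusable stationary Markov chains. Assume
that the maximal correlation of $\bm y(0)$ and $\bm y(1)$ under $P$ is at most
$\lambda\in(0,1)$. If $k\ge2$ and $\zeta_k<1-2\epsilon$, then
\begin{align*}
 \int h\,\mathrm d\mu\le\frac{3}{4(1-\lambda)(k-1)}
 \log^2\frac{1-\epsilon}{1-2\epsilon-\zeta_k}.
\end{align*}
\end{theorem}
See Appendix~\ref{app:hel} for the proof. This bound is nonasymptotic and
needs no model for the sources. Under~\eqref{ica}, the maximal correlation is
the largest one among the individual sources, so it does not grow with $d$.
Meanwhile, Hellinger affinities multiply over independent sources. If every
source of both models is bounded away from independence at lags one and two,
then $\zeta_2$ is exponentially small in $d$. Already $k=2$ then gives an
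error $O(\epsilon^2+e^{-cd})$ for $\epsilon\le1/4$ and some $c>0$.

\subsection{Recovery of the sources}
Fix constants $0<\rho_0<\rho\le\lambda<1$, $r>2$ and $B>1$. We consider all
models~\eqref{ica} in which each source $s$ is a stationary Markov chain on
$\R$, has a positive marginal density, and satisfies the following:
\begin{enumerate}[({A}1)]
 \item $\E s(0)=0$, $\E s(0)^2=1$, $\E e^{|s(0)|/B}\le B$,
 $|\E s(0)^4-3|\ge1/B$, and $\E[s(1)|s(0)]=\rho s(0)$.
 \item The density of $(s(0),s(1))$ with respect to the product of its
 marginals has $L^r$ norm at most $B$. The maximal correlation of $s(0)$ and
 $s(1)$ is at most $\lambda$.
 \item For all $j\ge1$ and all $\phi$ with $\E\phi(s(0))^2\le1$, the variable
 $\E[\phi(s(j))|s(0)]$ is within $B\rho_0^j$ in $L^2$ of an affine function of
 $s(0)$.
\end{enumerate}
Assumption (A3) says that a source is its own slowest feature. The sources may
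have different laws, and we suppose that the constants admit at least one.
With suitable constants, the Laplace autoregression of \citet{sasaki2019},
scaled to unit variance, qualifies for every $\rho\in(0,1)$
(Appendix~\ref{app:lap}).

For two such models with unmixing functions $\bm g$ and $\bm g'$, define
\begin{align*}
 \dis_\alpha:=\min_{\bm\Pi}\ \frac{\mu+\mu'}{2}
 \Big\{\bm y:\ \tfrac1d|\bm g'(\bm y)-\bm\Pi\bm g(\bm y)|^2>\alpha\Big\},
\end{align*}
where $\bm\Pi$ ranges over signed permutation matrices. This is the fraction
of samples on which the models disagree about the sources. Let
$\mathcal E_d(\epsilon,\alpha)$ be its supremum over $\epsilon$-confusable
pairs of models.

\begin{theorem}\label{th:ica}
Assume (A1)--(A3), and put $\tau_d:=\log d/(2\log(1/\rho))$. For all
$\epsilon,\alpha\in(0,1/2)$,
\begin{align*}
 \frac14\log^2\frac1{1-\epsilon}
 \le\liminf_{d\to\infty}\tau_d\,\mathcal E_d(\epsilon,\alpha)
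 \le\limsup_{d\to\infty}\tau_d\,\mathcal E_d(\epsilon,\alpha)
 \le\frac14\log^2\frac{1-\epsilon}{1-2\epsilon}.
\end{align*}
The lower bound holds already for pairs with identical source laws and
$\mu=\mu'$.
\end{theorem}
Appendix~\ref{app:ica} gives the proof. Both bounds are
$\epsilon^2/4+O(\epsilon^3)$ as $\epsilon\to0$.

The theorem also bounds the minimax error. An estimator maps the observed law
to a function $\hat{\bm g}$. Its \emph{failure fraction} is
$\min_{\bm\Pi}\mu\{|\hat{\bm g}-\bm\Pi\bm g|^2>\alpha d\}$. Returning the
unmixing function of any model compatible with the observed law at ratio at
most $\epsilon$ gives a failure fraction of at most
$2\mathcal E_d(\epsilon,\alpha)$. Conversely, take a confusable pair with
$\mu=\mu'$. By the triangle inequality, every estimator has a failure fraction
of at least $\dis_{4\alpha}/2$ under one of the two models. For $\alpha<1/8$,
the minimax failure fraction thus lies asymptotically between half the lower
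bound and twice the upper bound, divided by $\tau_d$.

\paragraph{Limits of contrastive learning on short windows:}
The next result shows that long clips are needed to reach this accuracy.

\begin{proposition}\label{pr:win}
Let $\epsilon,\alpha\in(0,1/2)$ and $n\ge1$. There are two models satisfying
(A1)--(A3), with $\mu=\mu'$ and
\begin{align*}
 \dis_\alpha\ge\frac{\epsilon}{2n-1}-O(1/d),
\end{align*}
and two outlier processes with ratios at most $\epsilon$, such that the two
laws of $(\bm x(1),\dots,\bm x(n))$ coincide.
\end{proposition}
The proof is in Appendix~\ref{app:win}. The population objectives of PCL and
RPCL depend only on the case $n=2$. For $\alpha<1/8$, their worst-case failure
fraction is therefore at least $\epsilon/6-O(1/d)$, for every $\gamma$ and
every network. For small $\epsilon$, the rate of Theorem~\ref{th:ica} requires
windows whose length is at least of order $\tau_d/\epsilon$.

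\section{Application to robust mean estimation}
Theorems~\ref{th:nec} and~\ref{th:suf} also apply to parametric problems. Let
$\bm y(t)=\bm\theta+\bm s(t)$, where the $d$ coordinates of $\bm s$ are
independent stationary Gaussian AR(1) processes with mean zero, unit variance
and coefficient $\rho\in(0,1)$. Let $D_d(\epsilon)$ be the supremum of
$|\bm\theta-\bm\theta'|$ over $\epsilon$-confusable pairs. The minimax bias
lies between $D_d(\epsilon)/2$ and $D_d(\epsilon)$.

\begin{corollary}\label{co:mean}
For fixed $\epsilon\in(0,1/2)$, as $d\to\infty$,
\begin{align*}
 \log^3\frac1{1-\epsilon}-o(1)\le
 \frac{27}{8\pi}\,\frac{1-\rho}{1+\rho}\,\tau_d\,D_d(\epsilon)^2
 \le\log^3\frac{1-\epsilon}{1-2\epsilon}+o(1).
\end{align*}
\end{corollary}
The calculation is in Appendix~\ref{app:mean}. For small $\epsilon$, the bias
is thus of order $\epsilon^{3/2}/\sqrt{\log d}$. For independent samples,
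\eqref{huber} gives order $\epsilon$ in every dimension.

\section{Conclusion}
When temporal dependence is reliably detectable, oblivious outliers must
imitate whole clips in order to mislead. For many sources satisfying
(A1)--(A3), this makes the ambiguity of nonlinear ICA quadratic in a small
contamination ratio, and vanishing at every fixed ratio below $1/2$. Three
questions remain. Our bounds differ at order $\epsilon^3$, so the exact
constant under heavy contamination is unknown. Theorem~\ref{th:ica} does not
cover fixed $d$ or unequal autoregressive coefficients. Finally, we have not
given a sample complexity or an efficient algorithm.

\appendix

\section{Proof of Theorem~\ref{th:nec}}\label{app:nec}
\begin{proof}
First, for $1\le j\le k$ and all probability measures $\nu_1,\nu_2$,
\begin{align}
 \|P_{\{0,j\}}\wedge(\nu_1\otimes\nu_2)\|\le3\beta_k^{1/3}, \label{prod}
\end{align}
and likewise for $P'$. Indeed, let $K\ge1$. By the Lebesgue decomposition and
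Markov's inequality, $\nu_i\le K\mu$ on a set of $\mu$-measure at least
$1-1/K$. The left side of~\eqref{prod} is thus at most $2/K+K^2\beta_k$. Take
$K=\beta_k^{-1/3}$, or let $K\to\infty$ if $\beta_k=0$.

Realize the two explanations $(\bm y,z,\bm w)$ and $(\bm y',z',\bm w')$ on one
probability space with the same $\bm x$. Fix $n\ge1$, and let
$C,C'\subset\{1,\dots,n\}$ be their sets of clean times. A \emph{defect} is a
pair $(t,t')$ with $|t-t'|\le k$, such that $t\in C\cap C'$ and $t'$ lies in
exactly one of $C,C'$. If $t'\in C\setminus C'$, then
$(\bm y(t),\bm y(t'))=(\bm y'(t),\bm w'(t'))$. The right side has a product
law, so this equality has probability at most $3\beta_k^{1/3}$
by~\eqref{prod}. The other case is symmetric. Hence a defect exists with
probability at most $12nk\beta_k^{1/3}$.

Split $C$ into \emph{clips} wherever two successive elements differ by more
than $k$, and do the same for $C'$. Suppose that there is no defect. Then any
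element of $C\cup C'$ within distance $k$ of $C\cap C'$ lies in $C\cap C'$.
Hence $C\cap C'$ is the union of the \emph{common} clips, that is, the sets
which are clips of both $C$ and $C'$. For a common clip $S$, the holes of $S$
and the $k$ times after $S$ number $|S|c_k(S)$. These times lie in
$\{1,\dots,n+k\}\setminus(C\cup C')$, and they are disjoint for different
common clips. Therefore,
\begin{align}
 |C|+|C'|=|C\cup C'|+|C\cap C'|\le n+k+\sum_{S\text{ common}}|S|(1-c_k(S))_+.
 \label{count}
\end{align}
If there is a defect, \eqref{count} holds with $n$ added to the right side.

Let $a_S$ and $a'_S$ be the probabilities that $S$ is a clip of $C$ and of
$C'$. Consider the law of $(\bm x(t))_{t\in S}$ restricted to the event that
$S$ is common. It is at most $a_SP_S$, because $z$ is independent of $\bm y$.
It is also at most $a'_SP'_S$. Thus
$\Pr(S\text{ is common})\le\frac12(a_S+a'_S)\omega(S)$. With
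$\bar\epsilon=(\epsilon_1+\epsilon_2)/2$, we have
\begin{align*}
 \sum_S(a_S+a'_S)|S|=\E(|C|+|C'|)=2n(1-\bar\epsilon).
\end{align*}
Let $\Omega$ be the supremum in~\eqref{nec}. Taking expectations
in~\eqref{count} gives
\begin{align*}
 2(1-\bar\epsilon)\le1+\frac kn+12nk\beta_k^{1/3}+(1-\bar\epsilon)\Omega.
\end{align*}
Choose $n=\lceil\beta_k^{-1/6}\rceil$, or let $n\to\infty$ if $\beta_k=0$.
Then $\Omega\ge2-(1+\zeta_k)/(1-\bar\epsilon)$, which implies~\eqref{nec}.
\end{proof}

\section{Proof of Theorem~\ref{th:suf}}\label{app:suf}
Write $\chi=\chi_k$ and $a'=2-a$. If $\chi\ge1/240$, replacing every
observation by $\bm0$ proves the claim. We assume $\chi<1/240$.

\subsection{Cumulants of the clips}
Let $L=|S|(1+c_k(S))$ and $Y_i=(\bm y(t))_{t\in S+iL}$. The clips $Y_i$ form a
stationary Markov chain with marginal $\nu=P_S$. Successive clips are $k+1$
time steps apart. Their transition density with respect to $\nu$ is therefore
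$1+u_1$, where $u_1$ has zero marginals and Hilbert--Schmidt norm at most
$\chi$. The $j$-step density is $1+u_j$, where $u_j$ is the $j$-fold
composition of $u_1$ and has Hilbert--Schmidt norm at most $\chi^j$.

For $I=\{i_1<\dots<i_m\}$, let $b_I$ be the signed measure with density
$\prod_{l<m}u_{i_{l+1}-i_l}(Y_{i_l},Y_{i_{l+1}})$ with respect to
$\nu^{\otimes I}$. The kernel $|u_j|$ has operator norm at most $\chi^j$ on
$L^2(\nu)$, so
\begin{align}
 \|b_I\|\le\chi^{\max I-\min I}. \label{bI}
\end{align}
Let $\nu_J$ be the law of $(Y_i)_{i\in J}$, with $\nu_\emptyset=1$. Expanding
its density shows that $\nu_J$ is the sum of $\bigotimes b_I$ over all ways to
cut $J$ into groups $I$ of successive elements.

Fix $n$. Consider families $F=(F_J)_{J\subset\{1,\dots,n\}}$, where $F_J$ is a
finite signed measure on the clips indexed by $J$, and $F_\emptyset\in\R$.
With
\begin{align*}
 (FG)_J:=\sum_{I\subset J}F_I\otimes G_{J\setminus I},\qquad
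 \|F\|_*:=\sum_J4^{|J|}\|F_J\|,
\end{align*}
they form a commutative algebra with a submultiplicative norm. We identify a
single measure with the family having only that component. Families with
$F_\emptyset=0$ are nilpotent, so $\exp F$ and $\log(1+F)$ are finite sums.

Let $M_i=\sum_{J\subset\{1,\dots,i\}}\nu_J$. Isolating the group which
contains $i$ gives
\begin{align*}
 M_i=M_{i-1}+\sum_{I:\max I=i}b_I\,M_{\min I-1}.
\end{align*}
Define recursively
\begin{align*}
 K_i:=\sum_{I:\max I=i}b_I\prod_{j=\min I}^{i-1}(1-K_j).
\end{align*}
Every nonzero component of $K_i$ has an index set with maximum $i$. Hence
$K_i^2=0$, $(1+K_i)^{-1}=1-K_i$ and $1+K_i=\exp K_i$. Induction gives
$M_i=\prod_{j\le i}(1+K_j)$, so $\log M_n=\sum_iK_i$.

Write $K_i=\nu_{\{i\}}+R_i$. If $\|R_j\|_*\le1$ for $j<i$, then
$\|1-K_j\|_*\le6$. The sum of $4^{|I|}$ over sets with endpoints $i-l$ and $i$
is $16\cdot5^{l-1}$. By~\eqref{bI},
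\begin{align*}
 \|R_i\|_*\le\sum_{l\ge1}16\cdot5^{l-1}(6\chi)^l
 =\frac{96\chi}{1-30\chi}\le120\chi\le1.
\end{align*}
So this bound holds for all $i$. The component $\kappa_J$ of $\log M_n$
depends only on the $\nu_I$ with $I\subset J$. It is thus independent of $n$
and invariant under translation. We have $\kappa_{\{i\}}=\nu$, and
\begin{align}
 \sum_{J\ni0,\,|J|\ge2}2^{|J|}\|\kappa_J\|
 =\sum_{\max J=0,\,|J|\ge2}|J|\,2^{|J|}\|\kappa_J\|\le120\chi. \label{cum}
\end{align}
The same holds for the measures $\kappa'_J$ built from $P'$. Expansions of
this kind are classical for cumulants of Markov chains \citep{saulis1991} and
for polymer models \citep{kotecky1986}.

\subsection{Main proof}
\begin{proof}
Let $H_J:=a'^{|J|}\kappa'_J-a^{|J|}\kappa_J$, with Jordan decomposition
$H_J^+-H_J^-$. The map $F_J\mapsto a^{|J|}F_J$ preserves products, so
\begin{align}
 \Big(\sum_Ja^{|J|}\nu_J\Big)\exp H^+=\Big(\sum_Ja'^{|J|}\nu'_J\Big)\exp H^-.
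 \label{match}
\end{align}
The component of the left side at $\{1,\dots,n\}$ is
\begin{align*}
 \sum_{G\subset\{1,\dots,n\}}\ \sum_{\mathcal J}\ a^{|G|}\,\nu_G\otimes
 \bigotimes_{J\in\mathcal J}H_J^+,
\end{align*}
where $\mathcal J$ ranges over partitions of the complement of $G$. After
normalization, this is the law of the following contaminated sequence.
Independently of $\bm y$, draw $(G,\mathcal J)$ with probability proportional
to $a^{|G|}\prod_J\|H_J^+\|$. Keep the clips in $G$. For each
$J\in\mathcal J$, replace the clips in $J$ by an independent draw from
$H_J^+/\|H_J^+\|$. The right side of~\eqref{match} describes an oblivious
contamination of $P'$ in the same way, with the same resulting law.

A single index has weight $a$ if it is kept, and weight
$\|H^+_{\{i\}}\|=a'-\omega_a$ if it is replaced on its own. The total is
$2-\omega_a\ge1$, so the normalizing constant is positive. Comparing a set $J$
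with $|J|\ge2$ to its dissolution into single indices gives
\begin{align}
 \Pr(J\in\mathcal J)\le\frac{\|H_J^+\|}{(2-\omega_a)^{|J|}}
 \le2^{|J|}(\|\kappa_J\|+\|\kappa'_J\|). \label{poly}
\end{align}
By~\eqref{cum}, a given index belongs to such a set with probability at most
$240\chi$. Given that it does not, it is kept with probability
$a/(2-\omega_a)$. For $P'$, the same holds with $a'$.

It remains to pass to stationary processes. Label each index $i$ either as
kept or by the set $J-i$, where $i\in J\in\mathcal J$. Move the origin to a
uniformly random index in $\{1,\dots,n\}$. The labels are countable, and their
laws are tight by~\eqref{cum} and~\eqref{poly}. Along a subsequence
$n\to\infty$, both label processes converge in law to stationary labelled
partitions of $\mathbb Z$. The law of finitely many observed clips is a
mixture of fixed measures, weighted by the probabilities of their labels.
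Hence the equality of the observed laws passes to the limit, as do the bounds
on the probability of being kept.

Finally, put the outlier $\bm0$ at all times outside the sets $S+iL$, and
shift each outlier process by an independent uniform time in
$\{0,\dots,L-1\}$. The clips occupy a fraction $1/(1+c_k(S))$ of all times,
which gives~\eqref{suf}.
\end{proof}

\section{Proof of Theorem~\ref{th:hel}}\label{app:hel}
Let $T$ be the transition operator of $P$ on $L^2(\mu)$. We use the hitting
bound for expander walks \citep[see][]{hoory2006} in the following form.

\begin{lemma}\label{le:hit}
Suppose that the maximal correlation is at most $\lambda\in(0,1)$. For
$0\le\phi\le1$ and any $\ell$ distinct times $t_i$,
$\E\prod_i(1-\phi(\bm y(t_i)))\le\exp\{-(1-\lambda)\ell\int\phi\,\mathrm d\mu\}$.
\end{lemma}
\begin{proof}
Let $m=\int\phi\,\mathrm d\mu$ and $\psi=\sqrt{1-\phi}$. For $j\ge1$, we have
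$T^j=(1-\lambda)\E+\lambda U_j$ with $\|U_j\|\le1$. Hence
$\|\psi T^j\psi\|\le(1-\lambda)(1-m)+\lambda=1-(1-\lambda)m$. The expectation
equals $\langle\psi,W\psi\rangle$, where $W$ is a product of $\ell-1$ such
operators, and $\|\psi\|_2^2=1-m$.
\end{proof}

For finite $S$, let $S_1=\{t\in S:t+1\in S\}$ and $\ell(S)=|S_1|$. The set $S$
has at least $|S|-1-\ell(S)$ holes, so $|S|(1-c_k(S))\le\ell(S)+1-k$.
Consequently, if $k\ge2$ and $c_k(S)<1$, then
\begin{align}
 \ell(S)\ge k,\qquad 1-c_k(S)\le1-\frac{k-1}{\ell(S)}\le e^{-(k-1)/\ell(S)}.
 \label{ell}
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:hel}]
We use the Hellinger process, as in \citet{kabanov1986}. Let $\Lambda$ be the
density of the absolutely continuous part of $P'_S$ with respect to $P_S$, and
let $A=\prod_{t\in S_1}(1-h(\bm y(t)))$. Under $P$, we have $\E\Lambda\le1$,
and $\Lambda=0$ almost surely on $\{A=0\}$. Conditioning successively along
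$S$ gives $\E[\sqrt\Lambda/A]\le1$, with $0/0=0$. By H\"older's inequality and
Lemma~\ref{le:hit},
\begin{align*}
 \omega(S)\le\E\sqrt\Lambda
 =\E\big[(\sqrt\Lambda/A)^{1/3}\Lambda^{1/3}A^{1/3}\big]
 \le(\E A)^{1/3}\le e^{-b\,\ell(S)},\qquad
 b:=\frac{1-\lambda}3\int h\,\mathrm d\mu.
\end{align*}
With~\eqref{ell}, this gives
$\omega(S)(1-c_k(S))_+\le\exp(-2\sqrt{b(k-1)})$ for every $S$. Now apply
Theorem~\ref{th:nec}.
\end{proof}

\section{Proof of Theorem~\ref{th:ica}}\label{app:ica}

\subsection{Preliminaries}
\begin{lemma}\label{le:src}
Under (A1)--(A3), the clean process has maximal correlation at most $\lambda$.
Moreover, there are $C,\xi>0$, independent of $d$ and of the model, such that:
\begin{enumerate}[(i)]
 \item $\beta_k(P)\le C/(d\rho^{2k})$ and
 $\chi_k(P)^2\le\exp(Cd\rho^{2k})-1$.
 \item For every $\phi\in L^2(\mu)$, there is $\bm r\in\R^d$ with
 $\|\phi-\bm r^\top\bm g\|_2\le C\|T\phi-\rho\phi\|_2$.
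 \item $P(\bm y(0)\in A,\ \bm y(j)\in A)\le\mu(A)^{1+\xi}$ for all Borel sets
 $A$ and all $j\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in source coordinates, where $T$ is the tensor product of the
transition operators $Q$ of the sources. Let $Q_0=Q-\E$. Split the mean-zero
functions of one source into the span of $s$ and its orthogonal complement.
Then $Q_0$ is block triangular, with first diagonal block $\rho$ and
off-diagonal block of norm at most one. By (A3), the $j$-th power of its
second diagonal block has norm at most $B\rho_0^j$. Hence
$\|Q_0^j\|\le C\rho^j$. The orthogonal Hoeffding decomposition of $L^2(\mu)$
is invariant under $T$. On the component indexed by a set of sources, $T$ acts
as the tensor product of their operators $Q_0$. This gives the bound on the
maximal correlation.

(i) The statistic $\bm s(0)^\top\bm s(j)$ has mean $\rho^jd$ under
$P_{\{0,j\}}$ and mean zero under $\mu\otimes\mu$. Its variance is $O(d)$
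under both. Chebyshev's inequality at the threshold $\rho^jd/2$ bounds
$\beta_k(P)$. Next, $1+\chi_k(P)^2$ is the product over the sources of
$1+\|Q_0^{k+1}\|_{\rm HS}^2$, and $\|Q_0^{k+1}\|_{\rm HS}\le B\|Q_0^k\|$.

(ii) The operator $T-\rho$ annihilates linear functions, and
$(1-\rho)|\E\phi|\le\|T\phi-\rho\phi\|_2$. We may thus assume that $\phi$ is
orthogonal to the affine functions. Fix $j$ so large that $C\rho^j\le1$ and
$\max(B\rho_0^j,C^2\rho^{2j})\le\rho^j/2$. By the Hoeffding decomposition,
$T^j\phi$ is within $\frac12\rho^j\|\phi\|_2$ of an affine function.
Therefore,
$\frac12\rho^j\|\phi\|_2\le\|T^j\phi-\rho^j\phi\|_2\le j\|T\phi-\rho\phi\|_2$.

(iii) By (A2), $\|Q_0\|_{2\to2}\le\lambda$ and $\|Q_0\|_{2\to r}\le B+1$. By
H\"older's inequality, there is $q>2$ with $(q-1)\|Q_0\|^2_{2\to q}\le1$. For
$q\ge2$, every $X\in L^q$ satisfies
$\|X\|_q^2\le(\E X)^2+(q-1)\|X-\E X\|_q^2$ \citep{rio2009}. Hence
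$\|Q\|_{2\to q}\le1$. This property passes to tensor products by Minkowski's
integral inequality. Thus
$\langle1_A,T^j1_A\rangle\le\mu(A)^{1-1/q}\mu(A)^{1/2}$, and we take
$\xi=1/2-1/q$.
\end{proof}

\subsection{Upper bound}
\begin{proof}
Take any sequence of $\epsilon$-confusable pairs with $d\to\infty$. Write
$\tau=\tau_d$ and $w=(1-2\epsilon)/(1-\epsilon)$. Fix $\eta\in(0,1)$ and put
$k=\lfloor(1-\eta)\tau\rfloor$. By Lemma~\ref{le:src}(i),
$\beta_k=O(d^{-\eta})$, so $\zeta_k\to0$. Theorem~\ref{th:nec} provides a set
$S$ with
\begin{align}
 \omega(S)(1-c_k(S))\ge w-o(1). \label{goodS}
\end{align}
In particular, \eqref{ell} applies.

\emph{Step 1: the two models are close.} We claim that
\begin{enumerate}[(a)]
 \item $\int h\,\mathrm d\mu=O(1/\tau)$,
 \item $\mu(A)=O(1/\tau)$, uniformly over sets with $\mu'(A)\le\tau^{-2}$,
 \item $\TV(\mu,\mu')=O(\tau^{-1/2})$,
\end{enumerate}
and that the same holds with the models exchanged. Part (a) is
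Theorem~\ref{th:hel}. For the others, choose $k$ times in $S$. Every event $E$
which depends on these times satisfies
$w-o(1)\le\omega(S)\le2P(E)+2P'(E^c)$. For (b), let $E$ be the event of never
visiting $A$. Then $P'(E^c)\le k\tau^{-2}$, and
$P(E)\le e^{-(1-\lambda)k\mu(A)}$ by Lemma~\ref{le:hit}. For (c), the
frequency of visits to any set $A$ has variance $O(1/k)$ under both laws.
Thresholding it halfway between $\mu(A)$ and $\mu'(A)$ gives
$k(\mu(A)-\mu'(A))^2=O(1)$.

\emph{Step 2: the sources are nearly linearly related.} As in slow feature
analysis \citep{sprekeler2014}, we use the fact that the sources are
eigenfunctions. Truncate them as
\begin{align*}
 G_j:=g_j1\{|g_j|\le\log^2\tau\},\qquad G'_i:=g'_i1\{|g'_i|\le\log^2\tau\}.
\end{align*}
All estimates below are uniform in $i$ and $j$. By (A1),
$\|G'_i-g'_i\|^2_{L^2(\mu')}\le\tau^{-10}$ for large $d$. Let $T'$ be the
transition operator of $P'$, so that $T'g'_i=\rho g'_i$. Then
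$|T'G'_i-\rho G'_i|\le1/\tau$ outside a set of $\mu'$-measure at most
$4\tau^{-8}$. By (b), this set has $\mu$-measure $O(1/\tau)$. Everywhere, we
have $|T'G'_i-\rho G'_i|\le2\log^2\tau$ and
$|TG'_i-T'G'_i|^2\le8h\log^4\tau$. With (a), this gives
$\|TG'_i-\rho G'_i\|^2_{L^2(\mu)}\le\tau^{-1+o(1)}$. By
Lemma~\ref{le:src}(ii) and symmetry, there are vectors $\bm r_i,\bm r'_j$ with
\begin{align}
 \|G'_i-\bm r_i^\top\bm g\|^2_{L^2(\mu)}\le\tau^{-1+o(1)},\qquad
 \|G_j-\bm r_j'^\top\bm g'\|^2_{L^2(\mu')}\le\tau^{-1+o(1)}. \label{lin}
\end{align}

\emph{Step 3: the linear relation is nearly a signed permutation.} We compare
cumulants, as in linear ICA \citep{comon1994}. Write $\approx$ for equality up
to $\tau^{-1/2+o(1)}$. By~\eqref{lin}, $|\bm r_i|$ and $|\bm r'_j|$ are
$O(\log^2\tau)$. By the Marcinkiewicz--Zygmund inequality, so are the $L^6$
norms of the linear forms in~\eqref{lin}. Consider any moment of order at most
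four of the variables $(G'_i,G_j)_{i,j}$. By (c), its values under $\mu$ and
$\mu'$ agree in the sense of $\approx$. By H\"older's inequality, we may
replace these variables by $(\bm r_i^\top\bm g,\,g_j)$ under $\mu$, and by
$(g'_i,\,\bm r_j'^\top\bm g')$ under $\mu'$, with the same accuracy.

Let $\varkappa_j$ and $\varkappa'_i$ be the fourth cumulants of the sources of
the two models. Their absolute values are bounded above and below by (A1). The
second moments give $|\bm r_i|^2\approx|\bm r'_j|^2\approx1$,
$r_{ij}\approx r'_{ji}$, and $\bm r_i^\top\bm r_l\approx0$ for $i\ne l$. The
fourth cumulants then give
\begin{align*}
 \sum_jr_{ij}^4\varkappa_j\approx\varkappa'_i,\qquad
 r_{ij}\varkappa_j\approx r_{ij}^3\varkappa'_i,\qquad
 r_{ij}^3\varkappa_j\approx r_{ij}\varkappa'_i.
\end{align*}
By the first relation, each $i$ has an index $j(i)$ with $|r_{ij(i)}|$ bounded
away from zero. The other two imply $r_{ij(i)}^4\approx1$. The map
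$i\mapsto j(i)$ is injective, since the $\bm r_i$ are nearly orthonormal. Let
$\bm R$ and $\bm R'$ have rows $\bm r_i^\top$ and $\bm r_j'^\top$. We have
found a signed permutation $\bm\Pi$ with
\begin{align}
 \|\bm R-\bm\Pi\|_F^2+\|\bm R'-\bm\Pi^\top\|_F^2\le d\,\tau^{-1/2+o(1)}.
 \label{perm}
\end{align}

Put $\bm v=\bm g'-\bm\Pi\bm g$ and $A_\delta=\{|\bm v|^2>\delta d\}$ for a
fixed $\delta>0$. Decompose
\begin{align*}
 \bm v=(\bm g'-\bm G')+(\bm G'-\bm R\bm g)+(\bm R-\bm\Pi)\bm g.
\end{align*}
The squared norm of the first term exceeds $\delta d/9$ on a set of
$\mu'$-measure $O(\tau^{-10})$, and hence of $\mu$-measure $O(1/\tau)$. For
the second term, use~\eqref{lin} and Markov's inequality. For the third,
use~\eqref{perm} and
$\int|(\bm R-\bm\Pi)\bm g|^4\mathrm d\mu\le C\|\bm R-\bm\Pi\|_F^4$. Since
$|\bm v|=|\bm g-\bm\Pi^\top\bm g'|$, the symmetric argument applies to $\mu'$.
We obtain
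\begin{align}
 \mu(A_\delta)+\mu'(A_\delta)\le\tau^{-1+o(1)}. \label{rough}
\end{align}

\emph{Step 4: a clip typical for both models avoids $A_\alpha$.} Let $S_0$
consist of the first $\ell=\min(\ell(S),\lfloor\tau\log\tau\rfloor)$ elements
of $S_1$. For a path $\bm y$ and a time $t\in S_0$ with
$\bm y(t)\in A_\alpha$, let $\bm n_t=\bm v(\bm y(t))/|\bm v(\bm y(t))|$. Put
$\bm n_t=\bm0$ at the other times of $S_0$. Define
\begin{align*}
 e_t:=\bm n_t^\top\bm\Pi\{\bm g(\bm y(t+1))-\rho\bm g(\bm y(t))\},\qquad
 e'_t:=\bm n_t^\top\{\bm g'(\bm y(t+1))-\rho\bm g'(\bm y(t))\}.
\end{align*}
Under $P$ and given $\bm y(t)$, the innovations $s_i(t+1)-\rho s_i(t)$ are
independent and centered. Thus $\E_Pe_t^2$ is at most the expected maximum of
their conditional variances. This is $O(\sqrt d)$, because the fourth moments
are bounded. Likewise, $\E_{P'}e_t'^2=O(\sqrt d)$. Let
$\delta=\rho^2\alpha/4$, and consider the events
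\begin{align*}
 E_0&:\ \bm y(t)\notin A_\alpha\text{ for all }t\in S_0,\\
 E_1&:\ \text{for some }t\in S_0,\text{ either }|e_t|>\tfrac\rho4\sqrt{\alpha d}
 \text{ or both }\bm y(t),\bm y(t+1)\in A_\delta,\\
 E_2&:\ \text{for some }t\in S_0,\ |e'_t|>\tfrac\rho4\sqrt{\alpha d}.
\end{align*}
These events cover all paths. Indeed, if
$\bm y(t)\in A_\alpha\subset A_\delta$ and
$|e_t|,|e'_t|\le\frac\rho4\sqrt{\alpha d}$, then
\begin{align*}
 \bm n_t^\top\bm v(\bm y(t+1))=\rho|\bm v(\bm y(t))|+e'_t-e_t>\sqrt{\delta d}.
\end{align*}
Chebyshev's inequality, Lemma~\ref{le:src}(iii) and~\eqref{rough} give
$P(E_1)\to0$ and $P'(E_2)\to0$. Since
$\min(ax,(2-a)x')\le\sqrt{xx'}$, it follows that
\begin{align}
 \omega(S)\le\sqrt{P(E_0)P'(E_0)}+o(1). \label{avoid}
\end{align}

\emph{Step 5: the probability of avoiding $A_\alpha$.} Let $m=\mu(A_\alpha)$.
Split $S_0$ into groups of $n_0=\lfloor\tau^{1/2}\rfloor$ successive elements,
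separated by $\lfloor\tau^{1/4}\rfloor$ discarded ones. As $\ell\ge k$, there
are $(1-o(1))\ell/n_0$ full groups. Two times at distance at least $j$ are
both visits to $A_\alpha$ with probability at most
$\min(m^{1+\xi},m^2+\lambda^jm)$. By~\eqref{rough}, the sum of these
probabilities over the pairs in one group is $o(n_0m)$. By Bonferroni's
inequality, each group contains a visit with probability at least
$(1-o(1))n_0m$. The Markov property and the bound on the maximal correlation
allow us to multiply over the groups, with a total error of at most
$\ell\lambda^{\lfloor\tau^{1/4}\rfloor}=o(1)$. Hence
$P(E_0)\le e^{-m\ell}+o(1)$, and similarly for $P'$.

Let $\bar m=(\mu(A_\alpha)+\mu'(A_\alpha))/2\ge\dis_\alpha$. By~\eqref{ell},
$1-c_k(S)\le e^{-(k-1)/\ell}+o(1)$; if $\ell<\ell(S)$, this holds because
$k/\ell\to0$. Combining this with~\eqref{goodS} and~\eqref{avoid} gives
\begin{align*}
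 w-o(1)\le\exp\Big(-\bar m\ell-\frac{k-1}\ell\Big)
 \le\exp\big(-2\sqrt{\bar m(k-1)}\big).
\end{align*}
Thus $\limsup\tau\bar m\le\log^2(1/w)/(4(1-\eta))$. Finally, let $\eta\to0$.
\end{proof}

\subsection{Lower bound}\label{app:low}
\begin{proof}
We localize a measure-preserving rotation of the kind used by
\citet{hyvarinen1999}. Give all sources the same admissible law, with marginal
distribution function $F$. Let $\Phi$ be the standard normal distribution
function. For $m\in(0,1/2]$, choose a smooth $\psi:\R\to[0,1]$ with
$\Pr(\psi(s_1)\ne0)\le m$ and $\Pr(\psi(s_1)=1)\ge m-1/d$. Define $\bm\sigma$
as follows. Apply $\Phi^{-1}\circ F$ to every coordinate, rotate each pair of
coordinates $(2,3),(4,5),\dots$ by the angle $\frac\pi2\psi(s_1)$, and
transform back. This homeomorphism preserves the marginal law of $\bm s$. The
two models are $\bm g=\mathrm{id}$ and $\bm g'=\bm\sigma$, so $\mu=\mu'$.

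We first show that
\begin{align}
 \dis_\alpha\ge m-O(1/d). \label{dis}
\end{align}
Let $\bm\sigma_1$ be the same map with the constant angle $\pi/2$. Each
rotated coordinate of $\bm\sigma_1(\bm s)$ is independent of the coordinate it
replaces. So $|\bm\sigma_1(\bm s)-\bm s|^2$ has mean $2d+O(1)$ and variance
$O(d)$. For any $\bm\Pi$, the variable $|\bm\Pi\bm s-\bm s|^2$ also has
variance $O(d)$. Recall that $\alpha<1/2$. If
$\E|\bm\Pi\bm s-\bm s|^2\ge d/2$, then
$|\bm\sigma(\bm s)-\bm\Pi\bm s|^2>\alpha d$ on $\{\psi=0\}$, up to probability
$O(1/d)$. Otherwise, the same holds on $\{\psi=1\}$ by the triangle
inequality, because $\sqrt2-\sqrt{1/2}=\sqrt{1/2}$. This proves~\eqref{dis}.

If both models are driven by the same sources, their clean observations agree
whenever $\psi(s_1(t))=0$. Hence $\TV(P_S,P'_S)\le m|S|$. Take
\begin{align*}
 b=\tfrac12\log\tfrac1{1-\epsilon},\qquad m=b^2/\tau_d,\qquad
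 S=\{1,\dots,\lceil\tau_d/b\rceil\},\qquad k=\lceil(1+\eta)\tau_d\rceil.
\end{align*}
Then $\chi_k\to0$ by Lemma~\ref{le:src}(i). Theorem~\ref{th:suf} with $a=1$
gives ratios satisfying
\begin{align*}
 \frac1{1-\epsilon_i}\le(1+b)(1+(1+\eta)b)+o(1),\qquad i=1,2.
\end{align*}
For small $\eta>0$ and large $d$, the right side is below
$e^{2b}=1/(1-\epsilon)$. The models are thus $\epsilon$-confusable, and
\eqref{dis} gives $\liminf\tau_d\,\mathcal E_d(\epsilon,\alpha)\ge b^2$.
\end{proof}

\subsection{The Laplace autoregression}\label{app:lap}
Let $s(t+1)=\rho s(t)+e(t+1)$, with innovation density $\frac12e^{-|e|}$.
After rescaling, (A1) holds, since the fourth cumulant is positive. Before
rescaling, $\E e^{\rho|s|}<\infty$, so the marginal density
$\frac12\E e^{-|y-\rho s|}$ lies between two positive multiples of $e^{-|y|}$.
The $r$-th power of the norm in (A2) is therefore at most a constant times
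\begin{align*}
 \iint e^{-|x|-r|y-\rho x|+(r-1)|y|}\,\mathrm dy\,\mathrm dx
 \le2\int e^{-|x|+(r-1)\rho|x|}\,\mathrm dx.
\end{align*}
This is finite for $2<r<1+1/\rho$. Thus $Q$ is compact. Its kernel is
positive, so the maximal correlation is below one.

Polynomials are dense in $L^2$, and $Qs^j$ equals $\rho^js^j$ plus terms of
lower degree. Let $\phi$ be an eigenfunction of $Q^*$ orthogonal to the affine
functions. Pair it with the first monomial $s^j$ to which it is not
orthogonal. This shows that its eigenvalue is $\rho^j$, with $j\ge2$. Hence
the spectral radius of $Q$ modulo affine functions is at most $\rho^2$, and
(A3) holds for any $\rho_0\in(\rho^2,\rho)$ and large $B$.

\section{Proof of Proposition~\ref{pr:win}}\label{app:win}
\begin{proof}
Use the models of Appendix~\ref{app:low} with $m=\epsilon/(2n-1)$ and
$\psi\not\equiv0$, driven by the same sources. The bound on $\dis_\alpha$
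is~\eqref{dis}. Let $A=\{t:\psi(s_1(t))\ne0\}$, and let $N$ be the set of
times within distance $n-1$ of $A$. Then $q:=\Pr(0\in N)\in(0,\epsilon]$.
Condition on $0\in N$, delete the times outside $N$, and close the gaps. This
turns $\bm y'$ into a stationary process $\bm w$, and $\bm y$ into a
stationary process $\bm w'$.

A window of length $n$ which meets $A$ is the same before and after the
deletion. On all other windows, the two processes agree. Hence, for every
bounded function $\phi$ of the first $n$ observations,
\begin{align*}
 \E\phi(\bm y)-\E\phi(\bm y')=q\,\{\E\phi(\bm w')-\E\phi(\bm w)\}.
\end{align*}
Now let $z$ be constant in time and equal to one with probability $q/(1+q)$.
Contaminate $\bm y$ by an independent copy of $\bm w$, and $\bm y'$ by an
independent copy of $\bm w'$. The two window laws coincide.
\end{proof}
This $z$ is not ergodic. The same window frequencies arise along a single
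trajectory if clean and corrupted stretches of slowly growing length
alternate.

\section{Proof of Corollary~\ref{co:mean}}\label{app:mean}
\begin{proof}
The bounds of Lemma~\ref{le:src}(i) hold here as well. The first follows from
the same test, and the second from $1+\chi_k^2=(1-\rho^{2k+2})^{-d}$. Put
$D=|\bm\theta-\bm\theta'|$ and $J=(1-\rho)/(1+\rho)$. The laws $P_S$ and
$P'_S$ are Gaussian with a common covariance, at Mahalanobis distance
$D\sqrt{I_S}$. Here $I_S=1+\sum_j(1-\rho^j)/(1+\rho^j)$, where $j$ runs
through the differences between successive elements of $S$. Thus
$I_S\ge J|S|$, and $I_S\le1+J|S|$ if $S$ is an interval. The function
$a\mapsto\omega_a$ is concave and symmetric about $a=1$, so
$\omega(S)=\omega_1=2\Phi(-D\sqrt{I_S}/2)$. For $x\ge0$,
\begin{align}
 1-x\sqrt{2/\pi}\le2\Phi(-x)\le\exp(-x\sqrt{2/\pi}). \label{Phi}
\end{align}
Moreover,
\begin{align}
 \min_{\ell>0}\Big(D\sqrt{\frac{J\ell}{2\pi}}+\frac k\ell\Big)
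 =3\Big(\frac{D^2Jk}{8\pi}\Big)^{1/3}. \label{amgm}
\end{align}
Since $c_k(S)\ge k/|S|$, we have
$\omega(S)(1-c_k(S))_+\le\exp\{-3(D^2Jk/(8\pi))^{1/3}\}$.
Theorem~\ref{th:nec} with $k=\lfloor(1-\eta)\tau_d\rfloor$ and $\eta\to0$
gives the upper bound.

For the lower bound, choose $D$ with
$3(D^2J\tau_d/(8\pi))^{1/3}=\log\frac1{1-\epsilon}$. Let $S$ be an interval
whose length is the rounded minimizer in~\eqref{amgm} at $k=\tau_d$. Apply
Theorem~\ref{th:suf} with $a=1$ and $k=\lceil(1+\eta)\tau_d\rceil$.
By~\eqref{Phi} and the strict inequality $(1+x)(1+x')<e^{x+x'}$ for $x,x'>0$,
both ratios are at most $\epsilon$ for small $\eta$ and large $d$.
\end{proof}

\end{document}
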